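\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode}

\newcommand{\mA}{\mathbf{A}}
\newcommand{\mI}{\mathbf{I}}
\newcommand{\mM}{\mathbf{M}}
\newcommand{\mO}{\mathbf{O}}
\newcommand{\mY}{\mathbf{Y}}
\newcommand{\va}{\mathbf{a}}
\newcommand{\vb}{\mathbf{b}}
\newcommand{\vd}{\mathbf{d}}
\newcommand{\ve}{\mathbf{e}}
\newcommand{\vg}{\mathbf{g}}
\newcommand{\vu}{\mathbf{u}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\vw}{\mathbf{w}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vy}{\mathbf{y}}
\newcommand{\vz}{\mathbf{z}}
\newcommand{\vl}{\boldsymbol{\lambda}}
\newcommand{\vt}{\boldsymbol{\theta}}
\newcommand{\xopt}{\vx^\star}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{theorem}{Theorem}[section]
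\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\title{The Exact Threshold for Dimension-Free Block Acceleration\\ on Corrupted Systems of Linear Equations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The quantile averaged block Kaczmarz method solves a sparsely corrupted linear system at a rate that does not depend on the number of unknowns $n$. Its guarantee requires unit-norm rows and a large enough ratio between a restricted smallest singular value and the largest singular value. We determine how far the condition on this ratio can be relaxed, for large $n$, by any method that accesses the matrix through products with it and its transpose. This class contains averaged block methods with arbitrary residual-based weights, step sizes and memory.

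The answer is an exact threshold, given by a variational formula over distributions on the line. Above it, a signed averaged update converges at a dimension-free rate. Below it, deterministic methods need $\Omega(n)$ products in the worst case, even for matrices of condition number one, and randomized methods need $\Omega(\log n)$. An absolute constant factor below it, randomized methods also need $\Omega(n)$. These lower bounds are unconditional and hold in exact arithmetic. We also show that the quantile averaged block method itself does not reach the threshold when the corruption rate is small.
\end{abstract}

\section{Introduction}

Let $\mA\in\R^{m\times n}$ have unit-norm rows, and suppose that $\vb\in\R^m$ agrees with $\mA\xopt$ outside an unknown set of at most $\beta m$ entries. The task is to recover $\xopt$. Single-row quantile Kaczmarz methods \cite{HNRS,Stei} do so under suitable conditions on $\mA$, with guarantees that take at least order $n$ iterations to halve the error. Cheng, Jarman, Needell and Rebrova \cite{CJNR} removed this factor of $n$. Their method, QuantileABK, averages the projections onto all rows whose residuals lie below the $q$-quantile. Its rate depends on $\mA$ only through the ratio
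\[
R(\mA):=\frac{\sigma^2_{q-\beta,\min}}{\sigma^2_{\max}},\qquad
\sigma^2_{q-\beta,\min}:=\min_{|\tau|\ge(q-\beta)m}\ \min_{\norm{\vx}=1}\norm{\mA_\tau\vx}^2,
\]
provided that $R(\mA)>\sqrt{\beta/(1-q-\beta)}$.

This condition is much stronger than identifiability requires. For $\beta<q<1-\beta$, the solution is unique as soon as $R(\mA)>0$, because two candidate solutions agree on at least $(1-2\beta)m$ rows. One may therefore hope that better weights, or the use of past residuals suggested in \cite{CJNR}, extend the acceleration to every fixed positive value of $R(\mA)$. We show that this is impossible, and we locate the point at which the acceleration is lost.

\begin{theorem}[Informal version of Theorem~\ref{thm:main}]
Fix $0<\beta<q<1-\beta$. There is a number $h>0$ with the following property for large $n$. If $s>h$, then on all unit-row systems with $R(\mA)\ge s$ an averaged block method halves the error in $O(1)$ iterations. If $s<h$, then halving the error on all such systems takes $\Omega(n)$ products with $\mA$ and $\mA^\top$ for deterministic methods, and $\Omega(\log n)$ for randomized methods.
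\end{theorem}

The threshold is of order $\beta$ for fixed $q$, and
\[
h\sim\frac{\beta}{\big(\sqrt{1-q}+\sqrt{1-q+\beta}\,\big)^2}\qquad\text{as }q\to1 .
\]
For $s$ below an absolute constant times $h$, we prove the $\Omega(n)$ bound for randomized methods too. This order is optimal, since $n$ products reveal the whole matrix. Our hard matrices have orthogonal columns of equal length, so without corruptions the single product $\mA^\top\vb$ would solve the system.

\subsection{Organization}
Section~\ref{sec:notation} fixes notation, Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:results} states the results. Section~\ref{sec:method} describes the method that attains the threshold and the hard systems. Section~\ref{sec:theory} proves the upper and lower bounds. Section~\ref{sec:example} gives an example for QuantileABK, and Section~\ref{sec:conclusion} lists what remains open.

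\subsection{Notation}\label{sec:notation}
Throughout, $0<\beta<q<1-\beta$ and $p:=q-\beta$. The rows of $\mA$ are $\va_i$, and $\mA_\tau$ is the submatrix with rows in $\tau$. We write $Q_q(\vx)$ for the $\lceil qm\rceil$-th smallest entry of $|\mA\vx-\vb|$, and $P_{\mathcal Y}$ for the orthogonal projection onto a subspace $\mathcal Y$. Unless called absolute, constants $c,C$ may depend on the fixed parameters, but never on $m$ or $n$. Terms $o(1)$ tend to zero as $n\to\infty$.

Probability spaces are taken to be atomless. For a square-integrable random variable $V$ and an independent standard normal $G$, put
\[
N_p(V)^2:=\inf\{\E[\omega V^2]: 0\le\omega\le1,\ \E\omega\ge p\},\qquad
H(V):=\min_{\varphi}N_p(V\cos\varphi+G\sin\varphi)^2 .
\]
Thus $N_p(V)^2$ is the part of the second moment contributed by the smallest $p$-fraction of $|V|$. Both $N_p$ and $\sqrt H$ depend only on the law of $|V|$ and are $1$-Lipschitz in $L^2$. We apply them to $\vv\in\R^m$ by identifying $\vv$ with a uniformly random entry. In particular, $\norm{\vv_\tau}^2\ge mN_p(\vv)^2$ whenever $|\tau|\ge pm$.

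\subsection{Background \& Related Work}\label{sec:background}

\subsubsection{Quantile Kaczmarz Methods}
Haddock, Needell, Rebrova and Swartworth \cite{HNRS} introduced QuantileRK and the sign-based QuantileSGD. Steinerberger \cite{Stei} analyzed QuantileRK in terms of $R(\mA)$ and asked for sharper conditions. QuantileABK performs the update
\[
\vx\mapsto\vx-\frac{\alpha}{|\tau|}\sum_{i\in\tau}(\ip{\va_i}{\vx}-b_i)\va_i ,
\]
where, as in the analysis of \cite{CJNR}, $\tau$ indexes the $qm$ smallest absolute residuals.

\begin{theorem}[{\cite[Theorem 1.8 and Corollary 1.9]{CJNR}}]\label{thm:cjnr}
If $\mA$ has unit-norm rows and $R(\mA)>\sqrt{\beta/(1-q-\beta)}$, then QuantileABK with a suitable step size converges linearly, at a rate depending only on $\beta$, $q$ and $R(\mA)$.
\end{theorem}

A condition of the same square-root form appears in the recent treatment of noisy systems by Shvaiko and Rebrova \cite{SR}. Residual history is used in \cite{SHR}. Cai, Chen, Ma and Wu \cite{CCMW} prove a lower bound of a different kind, on the subsample size needed by QuantileRK.

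\subsubsection{Robust Regression}
Minimizing $\norm{\mA\vx-\vb}_1$ \cite{CT} corrects every pattern of $\beta m$ errors exactly when no nonzero $\mA\vx$ has half or more of its $\ell_1$ mass on $\beta m$ entries. For very tall Gaussian matrices this holds up to $\beta\approx0.239$ \cite{DMT,KP}. These results describe the limits of one estimator.

When the rows may also be corrupted, Jambulapati, Li, Schramm and Tian \cite{JLST} relax a requirement $\beta\kappa^2\lesssim1$ to $\beta\kappa\lesssim1$, where $\kappa$ is the condition number of the covariance. Adil, B{\l}asiok, Chen and Sridharan \cite{ABCS} give low-degree evidence that such a requirement is needed when samples are few. In our setting $\mA$ is uncorrupted, and the hard matrices have $\kappa=1$.

\subsubsection{Matrix--Vector Lower Bounds}
Lower bounds for uncorrupted systems go back to Nemirovski and Yudin \cite{NY} and were extended to randomized methods in \cite{BHSW,DEM}. When products with both $\mA$ and $\mA^\top$ are allowed, those bounds come from ill-conditioning. We know of no earlier bound in this model that is caused by sparse corruptions of $\vb$.

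Several ideas in our proofs are borrowed. Hiding a non-Gaussian direction with matched low moments is the construction behind the statistical query bounds of \cite{DKS17,DKS19}. Changing the unqueried part of a matrix is the resisting oracle technique of \cite{NY}. Simchowitz, El Alaoui and Recht \cite{SER} obtain logarithmic bounds for eigenvector problems by showing that the overlap with a planted vector grows at most geometrically. Our linear bound for randomized methods rules out an intermediate range of overlaps, in the spirit of the free energy barriers of \cite{BEHSWZ}.

\subsection{Summary of Main Results}\label{sec:results}

\begin{definition}
An \emph{$s$-instance} is a triple $(\mA,\vb,\xopt)$ in which $\mA$ has unit-norm rows, $R(\mA)\ge s$ and $\norm{\vb-\mA\xopt}_0\le\beta m$. A \emph{solver} is given $\vb$ and the parameters. It adaptively requests products $\mA\vx$ or $\mA^\top\vy$, receives them exactly, and outputs a vector $\hat\vx$. Its other computations are arbitrary Borel maps.
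\end{definition}

Any iteration that computes residuals and then adds a weighted sum of rows costs two products. The weights may depend on everything observed so far.

Call a random variable $Z$ \emph{admissible} if $\E Z=0$, $\E Z^2=1$ and $\PP(Z<0)\le\beta$. The threshold is
\begin{equation}\label{eq:h}
h=h(\beta,q):=\sup_{Z\text{ admissible}}H(Z).
\end{equation}

\begin{theorem}\label{thm:main}
Fix $s>0$. The following hold for all sufficiently large $n$, with constants depending only on $\beta,q,s$.
\begin{enumerate}
\item[(a)] If $s>h$, there are $\alpha,c>0$ such that on every $s$-instance with $n$ columns, and from every $\vx_0$, Algorithm~\ref{alg} satisfies
\[
\norm{\vx_j-\xopt}^2\le(1-c)^j\norm{\vx_0-\xopt}^2 .
\]
\item[(b)] If $s<h$, there are $c>0$ and an integer $k$ such that every deterministic solver making at most $cn$ products has $\norm{\hat\vx-\xopt}\ge\norm{\xopt}>0$ on some $s$-instance with $m=kn$ and $\mA^\top\mA=k\mI$.
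\item[(c)] If $s<h$, every randomized solver making at most $c\log n$ products has $\norm{\hat\vx-\xopt}\ge\frac12\norm{\xopt}>0$ with probability at least $0.9$ on some $s$-instance of the same form.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:random}
If $0<s\le2^{-11}\beta p^3/(1-p)$, then Theorem~\ref{thm:main}(c) holds with $cn$ in place of $c\log n$.
\end{theorem}

The next result evaluates the threshold. It shows that Theorem~\ref{thm:random} reaches $h$ up to an absolute constant.

\begin{prop}\label{prop:h}
Let $\bar h:=\beta/(\sqrt{1-q}+\sqrt{1-q+\beta})^2$. Then $h\le\bar h$, and $h/\bar h\to1$ as $q\to1$, uniformly in $0<\beta<1-q$. For all $\beta,q$,
\[
2^{-11}\frac{\beta p^3}{1-p}\le h\le8000\,\frac{\beta p^3}{1-p}.
\]
\end{prop}

In particular, $R(\mA)\ge\beta/(4(1-q))$ suffices for a dimension-free rate when $n$ is large. This improvement over Theorem~\ref{thm:cjnr} requires a change of method.

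\begin{theorem}\label{thm:fixed}
Let $\beta,q$ be rational and $s=\frac{p^3}{200}\sqrt{\beta/(1-q)}$. For all large $n$ there are an $s$-instance with $n$ columns and a point $\vx\ne\xopt$ that QuantileABK leaves fixed for every step size.
\end{theorem}

\section{Proposed Method and Hard Systems}\label{sec:method}

\subsection{The Method}
Algorithm~\ref{alg} is the QuantileSGD step of \cite{HNRS}, averaged over all rows and over-relaxed by a factor of order $n$ as in \cite{CJNR}. Its analysis is the usual one for subgradient methods near a sharp minimum \cite{Gof}. The work in Theorem~\ref{thm:main}(a) lies in proving sharpness for every $s>h$.

\begin{algorithm}[h]
\caption{Signed averaged block iteration}\label{alg}
\begin{algorithmic}[1]
\Require $\mA,\vb,q,\alpha,\vx_0$
\For{$j=0,1,2,\dots$}
\State $\vx_{j+1}=\vx_j-\dfrac{\alpha n}{m}\,Q_q(\vx_j)\,\mA^\top\operatorname{sign}(\mA\vx_j-\vb)$
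\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{The Hard Systems}\label{sec:construction}
Each hard matrix is a stack of $k$ orthogonal $n\times n$ matrices, so its rows have unit norm and $\mA^\top\mA=k\mI$. The entries of $\mA\xopt$ are distributed approximately as an admissible $Z$. The negative entries are corrupted, in such a way that each entry has mean zero given $\vb$.

Let $s<h$. There is a finitely valued admissible $Z$ with
\begin{equation}\label{eq:Z}
H(Z)>s,\qquad\PP(Z<0)<\beta .
\end{equation}
To obtain it, start from an admissible variable with $H>s$. Take its conditional expectation on a fine finite partition that respects its sign, set it to zero on an independent event of small probability, and rescale. These changes are small in $L^2$. Only \eqref{eq:Z} is used below. Put $K:=\max|Z|\ge1$.

The law of $Z$ is a finite mixture of mean-zero laws, each having one nonnegative atom and at most one negative atom. Fix a small $\eta>0$ with $\PP(Z<0)<\beta-3\eta$, and split $[n]=I\cup J$ with $|J|=\lfloor\eta n\rfloor$. Let $\nu$ be the following product law on $\R^n$. Coordinates in $J$ are standard normal. Coordinates in $I$ are assigned the components of the mixture, in numbers proportional to their weights up to $O(1)$.

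Let $b^\circ_i$ be the nonnegative atom of coordinate $i$ for $i\in I$, and let $b^\circ_i=0$ for $i\in J$. The right-hand side is the fixed vector $\vb=(\vb^\circ,\dots,\vb^\circ)\in\R^{kn}$.

Call $\vv=(\vv_1,\dots,\vv_k)\in\R^{kn}$ \emph{typical} if $\sqrt{H(\vv)}\ge\sqrt{H(Z)}-2\sqrt\eta$ and each $\vv_l$ vanishes on $J$ and satisfies
\[
(1-2\eta)n\le\norm{\vv_l}^2\le(1-\eta/2)n,\qquad\norm{\vv_l-\vb^\circ}_0\le(\beta-3\eta)n .
\]
Draw $k$ independent vectors from $\nu$ and set their $J$-coordinates to zero. The empirical law of the entries tends to that of $Z$ set to zero on an independent event of probability $\eta$. Hence the result is typical with probability $1-o(1)$.

For distinct $\mO_l\vu$ and $\vz_l$ of equal norm, let $\mM_l$ be the reflection in the hyperplane orthogonal to $\mO_l\vu-\vz_l$. To \emph{plant} $(\vu,\vz)$ in the stack of $\mO_1,\dots,\mO_k$ is to replace each $\mO_l$ by $\mM_l\mO_l$. The new stack maps $\vu$ to $\vz=(\vz_1,\dots,\vz_k)$.

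\section{Theoretical Results}\label{sec:theory}

\subsection{Preliminaries}
We use Gaussian concentration and standard net estimates \cite{Ver}. We also use Gebelein's inequality \cite{Geb}: for jointly normal $G,G'$, the correlation of $f(G)$ and $g(G')$ is at most that of $G$ and $G'$ in absolute value.

\begin{lemma}\label{lem:smallball}
If $|V|\ge\theta$ almost surely and $0<\theta\le1$, then $H(V)\ge p^3\theta^2/32$.
\end{lemma}
\begin{proof}
Let $X=V\cos\varphi+G\sin\varphi$ and $r=p\theta/4$. If $|\sin\varphi|\ge1/2$, the density of $X$ is at most $1$. Otherwise $[-r,r]$ lies at distance at least $\theta/2$ from $V\cos\varphi$, and a normal density at distance $d$ from its mean is at most $1/(4d)$. In both cases $\PP(|X|\le r)\le2r/\theta=p/2$. Hence $N_p(X)^2\ge pr^2/2$.
\end{proof}

The next lemma shows that planting produces the required ratio, even when the planted pair depends on the matrix.

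\begin{lemma}\label{lem:plant}
Fix $\eta$ small enough and then $k$ large enough. Let $\vv$ be typical and let $\mO_1,\dots,\mO_k$ be independent Haar orthogonal matrices. With probability $1-o(1)$, uniformly in $\vv$, the following holds. Whenever $\vu,\vz_1,\dots,\vz_k$ have norm $\sqrt n$ and
\[
\norm{\vz_l-\vv_l}\le2\sqrt{\eta n},\qquad\ip{\mO_l\vu}{\vz_l}\le n/2\qquad(1\le l\le k),
\]
planting $(\vu,\vz)$ gives a matrix $\mA'$ with $R(\mA')\ge s$.
\end{lemma}
\begin{proof}
Let $\mA$ be the original stack and $m=kn$. We first show that with probability $1-o(1)$,
\begin{equation}\label{eq:net}
N_p(a\vv+\mA\vx)\ge\sqrt{H(\vv)}-4\sqrt\eta\qquad\text{whenever }a^2+\norm{\vx}^2/n=1 .
\end{equation}
Fix $(a,\vx)$ and let $a'=\norm{\vx}/\sqrt n$. The blocks of $\mA\vx$ are distributed as $a'\sqrt n\,\vg_l/\norm{\vg_l}$, where $\vg\in\R^m$ is standard normal. The distance from this vector to $a'\vg$ is at most $(\sum_l(\norm{\vg_l}-\sqrt n)^2)^{1/2}$, which is $1$-Lipschitz in $\vg$ and has mean at most $\sqrt{2k}$.

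The function $N_p(a\vv+a'\vg)$ is $m^{-1/2}$-Lipschitz in $\vg$. Its second moment is at least $H(\vv)$, because the optimal weights for the individual values of $\vg$ together form a feasible weight for the mixture. Its mean is therefore at least $\sqrt{H(\vv)}-m^{-1/2}$. By concentration, $N_p(a\vv+\mA\vx)\ge\sqrt{H(\vv)}-2\sqrt\eta-o(1)$ except with probability $2e^{-\eta m/2}$. The left side is $\sqrt2$-Lipschitz in $(a,\vx/\sqrt n)$. A union bound over a $\sqrt\eta$-net of size $(3/\sqrt\eta)^{n+1}$ gives \eqref{eq:net} for large $k$.

With probability $1-o(1)$, the $k$ vectors $\mO_l^\top\vv_l/\sqrt n$ also have pairwise inner products $o(1)$. Then $\sum_l\ip{\vv_l}{\mO_l\vx}^2\le2n\norm{\vx}^2$ for all $\vx$, and so
\[
\sum_l\ip{\vz_l}{\mO_l\vx}^2\le(4+8\eta k)n\norm{\vx}^2 .
\]
Write a vector of norm $\sqrt n$ as $\vy=a\vu+\vx$ with $\vx\perp\vu$. Since $\norm{\mO_l\vu-\vz_l}^2\ge n$, the reflection $\mM_l$ moves $\mO_l\vx$ by at most $2|\ip{\vz_l}{\mO_l\vx}|/\sqrt n$. For $k\ge4/\eta$ this gives $\norm{\mA'\vx-\mA\vx}^2\le36\eta m$. Now $\mA'\vy=a\vz+\mA'\vx$ and $\norm{\vz-\vv}\le2\sqrt{\eta m}$, so
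\[
N_p(\mA'\vy)\ge N_p(a\vv+\mA\vx)-8\sqrt\eta\ge\sqrt{H(Z)}-14\sqrt\eta\ge\sqrt s
\]
for small $\eta$. Thus $\norm{\mA'_\tau\vy}^2\ge sm=sk\norm{\vy}^2$ whenever $|\tau|\ge pm$, while $\sigma^2_{\max}(\mA')=k$.
\end{proof}

\subsection{Above the Threshold}
The normal variable in \eqref{eq:h} is forced by the unit-norm rows: in high dimension, a random direction has a nearly normal marginal, as in \cite{DF}. This gives the following bound.

\begin{lemma}\label{lem:margin}
If $s>h$, there is $\gamma>0$ such that for large $n$, every matrix with unit-norm rows and $R(\mA)\ge s$ satisfies
\[
\sum_{i\notin S}|\ip{\va_i}{\vx}|-\sum_{i\in S}|\ip{\va_i}{\vx}|\ge\gamma\sqrt m\,\sigma_{\max}\norm{\vx}
\qquad\text{for all }\vx\text{ and all }|S|\le\beta m .
\]
\end{lemma}
\begin{proof}
Write $\sigma=\sigma_{\max}$. The eigenvalues of $\mA^\top\mA$ sum to $m$ and lie in $[s\sigma^2,\sigma^2]$, so
\begin{equation}\label{eq:sigma}
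m/n\le\sigma^2\le m/(sn).
\end{equation}
Let $\norm{\vx}=1$, and let $V$ be a uniformly random entry of $\sqrt m\,\mA\vx/\sigma$. Then $\E V^2\le1$.

\medskip\noindent\textbf{Step 1: $H(V)\ge s-o(1)$, uniformly in $\mA$ and $\vx$.}
By continuity it suffices to treat $X=V\cos\varphi+G\sin\varphi$ with $\sin\varphi\ne0$. Fix $0<\delta<(1-p)/2$ and choose $r$ with $\PP(|X|\le r)=p+\delta$. For a standard normal $\vg\in\R^n$, put
\[
\vy=\frac{\sqrt m}{\sigma}\,\vx\cos\varphi+\vg\sin\varphi,\qquad\tau=\{i:|\ip{\va_i}{\vy}|\le r\}.
\]
Each $\ip{\va_i}{\vg}$ is standard normal. Hence $\E|\tau|=(p+\delta)m$ and $\E\norm{\mA_\tau\vy}^2=mN_{p+\delta}(X)^2$. By Gebelein's inequality,
\[
\operatorname{Var}(|\tau|/m)\le\frac1{m^2}\sum_{i,i'}|\ip{\va_i}{\va_{i'}}|\le\frac{\norm{\mA\mA^\top}_F}{m}\le\frac{\sigma}{\sqrt m}\le\frac1{\sqrt{sn}} .
\]
So $|\tau|\ge pm$ with probability $1-o(1)$. By \eqref{eq:sigma}, also $\sigma^2\norm{\vy}^2/m\ge1-\delta$ with probability $1-o(1)$. On these events $\norm{\mA_\tau\vy}^2\ge s(1-\delta)m$, and therefore $N_{p+\delta}(X)^2\ge s(1-\delta)-o(1)$. Finally,
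\[
N_{p+\delta}(X)^2-N_p(X)^2\le\delta r^2\le\delta/(1-p-\delta),
\]
and $\delta$ is arbitrary.

\medskip\noindent\textbf{Step 2: a small margin gives an admissible variable.}
Suppose the claimed inequality fails for $\vx$ and $S$. Enlarge the event $\{i\in S\}$ to an event $B$ of probability $\beta$, and put $W=|V|+(\gamma/\beta)\one_B$. Then $B$ carries at least half of $\E W$. Change the sign of $W$ on a subevent of $B$ that carries exactly half, and divide by $\norm{W}_{L^2}\le1+\gamma/\sqrt\beta$. The result is admissible. Since $H(aW)\ge\min(1,a^2)H(W)$ for $a>0$,
\[
\sqrt h\ge\frac{\sqrt{H(V)}-\gamma/\sqrt\beta}{1+\gamma/\sqrt\beta}.
\]
For small $\gamma$ and large $n$, this contradicts Step 1.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $\ve=\vx_j-\xopt$ and $\sigma=\sigma_{\max}$. At least $pm$ uncorrupted rows have absolute residual at most $Q_q(\vx_j)$, and at least $(1-q-\beta)m$ have absolute residual at least $Q_q(\vx_j)$. Hence
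\[
s\sigma^2\norm{\ve}^2\le mQ_q(\vx_j)^2\le\frac{\sigma^2\norm{\ve}^2}{1-q-\beta};
\]
the second inequality is \cite[Lemma 1]{Stei}. By Lemma~\ref{lem:margin}, the vector $\vd=\mA^\top\operatorname{sign}(\mA\vx_j-\vb)/(\sqrt m\,\sigma)$ satisfies $\ip{\ve}{\vd}\ge\gamma\norm{\ve}$, and clearly $\norm{\vd}\le1$. By \eqref{eq:sigma}, the new error is $\ve-\zeta\norm{\ve}\vd$ with
\[
\alpha\sqrt s\le\zeta\le\frac{\alpha}{s\sqrt{1-q-\beta}} .
\]
Take $\alpha=\gamma s\sqrt{1-q-\beta}$, so that $\zeta\le\gamma$. The squared error is then multiplied by at most $1-2\gamma\zeta+\zeta^2\le1-\gamma\alpha\sqrt s$.
\end{proof}

\subsection{Deterministic Case}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Run the solver on $\vb$ and a stack of independent Haar matrices $\mO_l$. Let $\mathcal X$ be spanned by the vectors $\vx$ for which $\mA\vx$ is requested, together with the vectors $\mO_l^\top\vy_l$ for each request $\mA^\top(\vy_1,\dots,\vy_k)$. Then $\dim\mathcal X\le t:=kcn$. Every stack of orthogonal matrices that agree with the $\mO_l$ on $\mathcal X$ gives the same answers, and hence the same output.

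Put $\mathcal Y_l=\mO_l\mathcal X$. Independently of the matrices, draw $\vv_1,\dots,\vv_k$ from $\nu$ and set their $J$-coordinates to zero. The coordinates are independent and centered, so $\E\sum_l\norm{P_{\mathcal Y_l}\vv_l}^2\le kK^2t$. For small $c$ we have $t+1<|J|$, and by Markov's inequality we may fix an outcome in which $\vv$ is typical, the conclusion of Lemma~\ref{lem:plant} holds, and
\[
\norm{P_{\mathcal Y_l}\vv_l}\le\eta^2\sqrt n/8\qquad(1\le l\le k).
\]

We next make $\vv_l$ orthogonal to $\mathcal Y_l$ by changing few entries. Let $\vd_0=P_{\mathcal Y_l}\vv_l$, write $\circ$ for the entrywise product, and consider the polytope
\[
\Big\{\omega\in[0,1/\eta]^n:\ \sum_i\omega_i=n,\ \ P_{\mathcal Y_l}(\omega\circ\vd_0)=\vd_0\Big\}.
\]
It contains the all-ones vector. A vertex $\omega$ has at most $t+1$ entries strictly between $0$ and $1/\eta$, and at most $\eta n$ entries equal to $1/\eta$. Thus $\vd=\omega\circ\vd_0$ has at most $2\eta n$ nonzero entries and norm at most $\eta\sqrt n/8$. Moreover $\vv_l-\vd\perp\mathcal Y_l$ and $(1-3\eta)n\le\norm{\vv_l-\vd}^2\le n$.

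Since $|J|>t+1$, we can add a vector supported on $J$, orthogonal to both $\mathcal Y_l$ and $\vv_l-\vd$, to make the norm exactly $\sqrt n$. The resulting vector $\vz_l$ satisfies
\[
\vz_l\perp\mathcal Y_l,\qquad\norm{\vz_l-\vv_l}\le2\sqrt{\eta n},\qquad\norm{\vz_l-\vb^\circ}_0\le\beta n .
\]

Choose $\vu$ of norm $\sqrt n$ orthogonal to $\mathcal X$ and to every $\mO_l^\top\vz_l$. Planting $(\vu,\vz)$ or $(-\vu,\vz)$ gives an $s$-instance, by Lemma~\ref{lem:plant}, with solution $\vu$ or $-\vu$ respectively. All the reflections fix the corresponding spaces $\mathcal Y_l$ pointwise, so the solver returns the same vector on both instances. That vector is at distance at least $\sqrt n$ from one of $\pm\vu$.
\end{proof}

\subsection{Randomized Case}
The instance must now be chosen before the queries are known. The normal coordinates in $J$ are needed here, since an exact answer could identify a purely discrete planted vector.

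\subsubsection{The planted distribution}
Let $\bar\nu$ be $\nu$ conditioned on $\norm{\vz}^2=n$. Explicitly, with $\chi_d$ the chi-square density with $d$ degrees of freedom, the law of $\vz_I$ is reweighted by $\chi_{|J|}(n-\norm{\vz_I}^2)$, and $\vz_J$ is uniform on the sphere of the remaining radius. By Chebyshev's inequality, $n-\norm{\vz_I}^2=|J|+O(\sqrt n)$ with $\nu$-probability at least $1/2$. So the normalizing constant, which is the density of $\norm{\vz}^2$ at $n$, satisfies
\begin{equation}\label{eq:normalizer}
\E_\nu\,\chi_{|J|}(n-\norm{\vz_I}^2)\ge c/\sqrt n .
\end{equation}
Since $\chi_{|J|}\le C/\sqrt n$, the reweighting has bounded density.

Let $\vu$ be uniform on the sphere of radius $\sqrt n$, and let $\vz_1,\dots,\vz_k$ be independent with law $\bar\nu$. Plant $(\vu,\vz)$ in an independent Haar stack, and call the resulting law $\PP$. Setting the $J$-coordinates of $\vz$ to zero gives a typical vector with probability $1-o(1)$, and the inner products in Lemma~\ref{lem:plant} are $o(n)$ in probability. Hence $(\mA,\vb,\vu)$ is an $s$-instance with probability $1-o(1)$.

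From now on $\mO_l$ denotes the $l$-th block after planting. Given $(\vu,\vz)$, the blocks are independent and uniform subject to $\mO_l\vu=\vz_l$, because their laws are invariant under right multiplication by the stabilizer of $\vu$. By averaging over the solver's randomness, it suffices to prove, uniformly over deterministic solvers making the stated number of products, that
\begin{equation}\label{eq:goal}
\PP\big(\norm{\hat\vx-\vu}<\sqrt n/2\big)=o(1).
\end{equation}

\paragraph{Smoothing.}
Replace $\nu$ by the law of $\sqrt{1-\varsigma^2}\,\vz+\varsigma\vg$, with $\vg$ standard normal, and keep $\vb$ unchanged. For fixed $n$, the resulting planted laws converge weakly to $\PP$ as $\varsigma\to0$, and \eqref{eq:normalizer} holds for small $\varsigma$. It is enough to prove \eqref{eq:goal} for these laws, uniformly in small $\varsigma$.

To see this, let the solver request one product of each kind at every step. By the theorems of Lusin and Tietze, its finitely many maps can be replaced by continuous ones, changing the output with arbitrarily small $\PP$-probability. The event in \eqref{eq:goal} is then open, so the bound passes to the weak limit.

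We therefore assume that $\nu$ has a continuous density. Its $J$-coordinates are still standard normal. Put $\nu_l=\nu$ for $l\ge1$, let $\nu_0$ be standard normal on $\R^n$, and set $\vz_0=\vu$ and $\mO_0=\mI$. Each $\vz_l$ has the conditioned law $\bar\nu_l$, and \eqref{eq:normalizer} holds for $\nu_0$ as well. By Hoeffding's lemma,
\begin{equation}\label{eq:subg}
\Lambda_l(\vl):=\log\E_{\nu_l}e^{\ip{\vl}{\vz}}\le K^2\norm{\vl}^2/2 .
\end{equation}

\paragraph{Rounds.}
We give the solver a stronger oracle. In round $j$ it picks $l_j\in\{0,\dots,k\}$ and a unit vector $\vy_{l_j,j}$ orthogonal to $\vy_{l_j,1},\dots,\vy_{l_j,j-1}$. It then receives
\[
\vy_{l,j}=\mO_l\mO_{l_j}^\top\vy_{l_j,j}\qquad(l\ne l_j).
\]
Call $\vy_{l_j,j}$ \emph{chosen} and the other $k$ vectors \emph{fresh}. By Gram--Schmidt, a product with $\mA$ costs at most one round, and a product with $\mA^\top$ at most $k$.

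After $t$ rounds, let $\mY_l$ have columns $\vy_{l,1},\dots,\vy_{l,t}$. The \emph{overlap} $\vw=\mY_l^\top\vz_l\in\R^t$ is the same for every $l$. With one extra round we may assume that $\hat\vx$ lies in the range of $\mY_0$, so that $\norm{\hat\vx-\vu}^2\ge n-\norm{\vw}^2$. It remains to show that $\norm{\vw}^2\le n/2$ with probability $1-o(1)$.

Let $\QQ$ be the law under which $\mO_1,\dots,\mO_k$ are independent Haar matrices, independent of $\vu$. Invariance and induction on the rounds give two facts under $\QQ$. Given the transcript, the $\mO_l$ are independent and uniform subject to $\mO_l\mY_0=\mY_l$. Given the past, the fresh vectors of a round are independent, and $\vy_{l,j}$ is uniform on the unit sphere orthogonal to $\vy_{l,1},\dots,\vy_{l,j-1}$.

\subsubsection{A change of measure}
Both randomized bounds follow from one inequality.

\begin{lemma}\label{lem:key}
Let $t\le\eta n/4$ and $r\le n/2$. Let the event $\mathcal E$ and the vectors $\vl_0,\dots,\vl_k\in\R^n$ be determined by the transcript of $t$ rounds. Then
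\[
\E_\PP\Big[\one_{\mathcal E}\,\one_{\{\norm{\vw}^2\le r\}}\exp\sum_{l=0}^k\big(\ip{\vl_l}{\vz_l}-\Lambda_l(\vl_l)\big)\Big]
\le n^C\,C^t\,(1-r/n)^{-kn/2}\,\QQ(\mathcal E)^{1/2}.
\]
\end{lemma}
\begin{proof}
The law $\bar\nu_0$ is uniform on the sphere, and
\[
\frac{d\PP}{d\QQ}=\prod_{l=0}^k\frac{d\bar\nu_l}{d\bar\nu_0}(\mO_l\vu).
\]
Under $\QQ$ and given the transcript, $\vw=\mY_0^\top\vu$ has density
\[
\psi(\vw)=\frac{\Gamma(n/2)}{\Gamma((n-t)/2)(\pi n)^{t/2}}\Big(1-\frac{\norm{\vw}^2}{n}\Big)^{(n-t-2)/2}\ge C^{-t}\Big(1-\frac{\norm{\vw}^2}{n}\Big)^{n/2}.
\]
Given also $\vw$, the $k+1$ vectors $\mO_l\vu$ are independent and uniform on the slices $\{\mY_l^\top\vz=\vw\}$ of the sphere. Let $f_l$ be the density of the image under $\mY_l^\top$ of the measure $e^{\ip{\vl_l}{\vz}-\Lambda_l(\vl_l)}\bar\nu_l(d\vz)$. Averaging over the $l$-th slice contributes $f_l(\vw)/\psi(\vw)$. The expectation in the lemma therefore equals
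\begin{equation}\label{eq:formula}
\E_\QQ\Big[\one_{\mathcal E}\int_{\norm{\vw}^2\le r}\psi(\vw)^{-k}\prod_{l=0}^kf_l(\vw)\,d\vw\Big].
\end{equation}

We first remove the conditioning on the norm. Let $\mathcal W$ be spanned by $\R^I$, $\vl_l$ and the columns of $\mY_l$. Under $\nu_l$, the component of $\vz$ orthogonal to $\mathcal W$ is standard normal in some dimension $d\ge2$ and is independent of $P_{\mathcal W}\vz$. Since $\chi_d\le1$, \eqref{eq:normalizer} shows that conditioning multiplies the law of $P_{\mathcal W}\vz$ by at most $C\sqrt n$. Thus $f_l\le C\sqrt n\,g_l$, where $g_l$ is the density of $\mY_l^\top\vz$ under the probability measure $e^{\ip{\vl_l}{\vz}-\Lambda_l(\vl_l)}\nu_l(d\vz)$.

Under this last measure, $\vz_J$ is normal with identity covariance and is independent of $\vz_I$. Let $d_{l,j}$ be the norm of the projection of $\vy_{l,j}$ onto
\begin{equation}\label{eq:subspace}
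\R^J\cap\{\vy_{l,1},\dots,\vy_{l,j-1}\}^\perp .
\end{equation}
Given $\vz_I$ and the first $j-1$ entries of $\mY_l^\top\vz$, the $j$-th entry is normal with standard deviation $d_{l,j}$. Hence the conditional densities of $g_l$ satisfy
\[
g_l(w_j\mid w_1,\dots,w_{j-1})\le1/d_{l,j}.
\]
Apply this bound to every fresh pair $(l,j)$. For each $j$ exactly one conditional density remains, namely the chosen one. Integrating in the order $w_t,\dots,w_1$ gives
\[
\int\prod_{l=0}^kg_l(\vw)\,d\vw\le D:=\prod_{(l,j)\text{ fresh}}d_{l,j}^{-1}.
\]

Under $\QQ$, a fresh vector is uniform on the unit sphere of a space of dimension $N\le n$. That space contains \eqref{eq:subspace}, which has dimension $N'\ge\eta n/2$. The conditional mean of $d_{l,j}^{-2}$ is therefore $(N-2)/(N'-2)\le3/\eta$, and $\E_\QQ D^2\le(3/\eta)^{kt}$. Insert these bounds into \eqref{eq:formula} and apply Cauchy--Schwarz.
\end{proof}

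\subsubsection{The logarithmic bound}

\begin{lemma}\label{lem:growth}
There is a constant $L>1$ such that, for $j\le\eta n/4$ and $j+\log n\le r\le n/2$,
\[
\PP\big(\norm{\vw_{<j}}^2\le r,\ \norm{\vw_{\le j}}^2>Lr\big)\le n^{-2}.
\]
\end{lemma}
\begin{proof}
On this event, $w_j=\ip{\vy_{l_j,j}}{\vz_{l_j}}$ has absolute value greater than $x:=\sqrt{(L-1)r}$. The chosen vector is determined by the first $j-1$ rounds. Apply Lemma~\ref{lem:key} to those rounds, with $\vl_{l_j}=\pm xK^{-2}\vy_{l_j,j}$ and the other $\vl_l$ zero. Its right side is at most $e^{Cr}$. By \eqref{eq:subg} and Markov's inequality, the probability is at most $2\exp(Cr-(L-1)r/(2K^2))$. This is at most $n^{-2}$ for large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
For small $c$, the number of rounds satisfies $t\le\log n$ and $2L^t\log n\le n/2$. Apply Lemma~\ref{lem:growth} in round $j$ with $r=2L^{j-1}\log n$. Then $\norm{\vw}^2\le n/2$ except with probability $t/n^2$.
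\end{proof}

\subsubsection{The linear bound}
When every coordinate has variance one, the overlap cannot keep growing. The $k$ fresh vectors in each round offset, to leading order, the factor $(1-r/n)^{-kn/2}$ in Lemma~\ref{lem:key}. The chosen vector then adds a cost that nothing offsets.

\begin{lemma}\label{lem:barrier}
Suppose that $Z$ takes only two values, so that every coordinate of $\nu$ has variance one. Then there is $c>0$ such that after $t\le cn$ rounds, $\norm{\vw}^2\le n/2$ with probability $1-o(1)$.
\end{lemma}
\begin{proof}
Put $\phi(x)=\min(x^2,|x|^3)$. Taylor's theorem and \eqref{eq:subg} give a constant $C_0$, independent of $\varsigma$, such that
\begin{equation}\label{eq:taylor}
\Lambda_l(\vl)\le\tfrac12\norm{\vl}^2+C_0\sum_i\phi(\lambda_i).
\end{equation}
Let $\mu=1/(1+16C_0)$. We choose small constants $\epsilon,\delta,\rho,c$, in this order. By Lemma~\ref{lem:growth}, except with probability $1/n$, the first overlap with squared norm above $\rho n$ lies in the shell
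\[
\mathcal S=\{\vw:\rho n<\norm{\vw}^2\le L\rho n\}.
\]
It therefore suffices to prove $\PP(\vw\in\mathcal S)\le e^{-\Omega(n)}$ uniformly for $t\le cn$.

\medskip\noindent\textbf{Step 1: fresh vectors are spread.}
Let $\mathcal G$ be the event that, for every $l$, each unit vector in the span of the fresh $\vy_{l,j}$ has norm at most $\epsilon$ on every set of at most $\delta n$ coordinates. For fixed unit vectors $\xi\in\R^t$ and $\vx\in\R^n$, consider
\[
\sum_{j\le t}\xi_j\one_{\{l\ne l_j\}}\ip{\vx}{\vy_{l,j}} .
\]
Under $\QQ$, its terms are conditionally centered and subgaussian with variance proxies $\xi_j^2/(n-t)$. The sum thus exceeds $\epsilon/2$ with probability at most $e^{-\epsilon^2n/16}$. A union bound over $l$, supports and $1/4$-nets gives
\[
\QQ(\mathcal G^c)\le(k+1)\binom{n}{\lfloor\delta n\rfloor}9^{t+\delta n}e^{-\epsilon^2n/16}\le e^{-\epsilon^2n/32}
\]
for small $\delta$ and $c$. Lemma~\ref{lem:key} with all $\vl_l=0$ now yields
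\[
\PP(\mathcal G^c,\ \vw\in\mathcal S)\le n^CC^te^{kL\rho n}e^{-\epsilon^2n/64},
\]
which is exponentially small for small $\rho$ and $c$.

\medskip\noindent\textbf{Step 2: the shell is unlikely on $\mathcal G$.}
Take an $\epsilon\sqrt{\rho n}$-net of $\mathcal S$, contained in $\mathcal S$, with at most $(3\sqrt L/\epsilon)^t$ points. For a net point $\vt$, define
\[
\vl_l'=\sum_{j:\,l_j\ne l}\theta_j\vy_{l,j},\qquad
\vl_l''=\mu\sum_{j:\,l_j=l}\theta_j\vy_{l,j},\qquad
\vl_l=\vl_l'+\vl_l''.
\]
Then $\vl_l'\perp\vl_l''$, $\sum_l\norm{\vl_l'}^2=k\norm{\vt}^2$ and $\sum_l\norm{\vl_l''}^2=\mu^2\norm{\vt}^2$. If $\norm{\vw-\vt}\le\epsilon\sqrt{\rho n}$, then
\begin{equation}\label{eq:linear}
\sum_l\ip{\vl_l}{\vz_l}=(k+\mu)\ip{\vt}{\vw}\ge(k+\mu)(1-\epsilon)\norm{\vt}^2 .
\end{equation}

Require $L\rho\le\epsilon^2\delta$. At most $\delta n$ entries of $\vl_l'$ then exceed $\epsilon$ in absolute value. On $\mathcal G$, these entries contribute at most $\epsilon^2\norm{\vl_l'}^2$ to $\sum_i\phi(\lambda'_{l,i})$, and the others contribute at most $\epsilon\norm{\vl_l'}^2$. Using $\phi(x+y)\le8\phi(x)+8y^2$ in \eqref{eq:taylor}, we obtain
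\begin{equation}\label{eq:mgf}
\sum_l\Lambda_l(\vl_l)\le\Big(\frac k2+16C_0k\epsilon+\Big(\frac12+8C_0\Big)\mu^2\Big)\norm{\vt}^2
=\Big(\frac k2+16C_0k\epsilon+\frac\mu2\Big)\norm{\vt}^2 .
\end{equation}
For small $\epsilon$, \eqref{eq:linear} and \eqref{eq:mgf} show that the exponent in Lemma~\ref{lem:key} is at least $(k/2+\mu/4)\norm{\vt}^2$.

On the same event, $\norm{\vw}^2\le r:=(1+\epsilon)^2\norm{\vt}^2\le4L\rho n$. For small $\epsilon$ and $\rho$,
\[
(1-r/n)^{-kn/2}\le\exp\big((k/2+\mu/8)\norm{\vt}^2\big).
\]
Lemma~\ref{lem:key}, Markov's inequality and a union bound over the net give
\[
\PP(\mathcal G,\ \vw\in\mathcal S)\le n^C\big(3C\sqrt L/\epsilon\big)^te^{-\mu\rho n/8}.
\]
This is exponentially small for small $c$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:random}]
Let $\beta_1=3\beta/4$. Let $Z$ equal $\sqrt{\beta_1/(1-\beta_1)}$ with probability $1-\beta_1$, and $-\sqrt{(1-\beta_1)/\beta_1}$ otherwise. This variable is admissible, and Lemma~\ref{lem:smallball} gives $H(Z)\ge\beta_1p^3/32>\beta p^3/64$. By Lemma~\ref{lem:barrier}, the linear lower bound holds for every $s\le\beta p^3/64$. This proves the theorem when $p\le7/8$.

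For $p>7/8$, put $n_1=\lceil2(1-p)n\rceil$ and $n_2=n-n_1$. Apply the case just proved with $p'=1/2$ and $\beta'=\beta/(4(1-p))<1/8$. It gives hard systems $(\mA_1,\vb_1)$ of size $kn_1\times n_1$ whose ratio at level $1/2$ is at least
\[
s'=\beta'/512=2^{-11}\beta/(1-p).
\]
Fix one matrix $\mA_2$ of size $kn_2\times n_2$ from the same construction, also with ratio at least $s'$ at level $1/2$. Take $\mA=\operatorname{diag}(\mA_1,\mA_2)$ and $\vb=(\vb_1,\mathbf 0)$.

This system has unit-norm rows, $\mA^\top\mA=k\mI$, and at most $\beta'kn_1\le\beta kn$ corruptions. Deleting at most $(1-p)kn$ rows removes at most half of the rows of either block, so $R(\mA)\ge s'\ge s$. A solver for this system gives a solver for $(\mA_1,\vb_1)$ with the same number of products.
\end{proof}

\subsection{Evaluating the Threshold}

\begin{proof}[Proof of Proposition~\ref{prop:h}]
Write $d=1-q$, so that $1-p=d+\beta$.

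\medskip\noindent\textbf{The bound $h\le\bar h$.}
Let $Z$ be admissible, and choose an event $B\supseteq\{Z<0\}$ of probability $\beta$. Split its complement into an event of probability $d$ on which $Z\ge\theta$ and an event of probability $p$ on which $0\le Z\le\theta$. Let $T$ be the integral of $Z^2$ over the latter event. Then $T\ge H(Z)$, and we may assume $T>0$. Since $\E Z=0$, we have $-\E[Z\one_B]\ge d\theta+T/\theta$. By Cauchy--Schwarz and the arithmetic--geometric mean inequality,
\[
1\ge\frac{(d\theta+T/\theta)^2}{\beta}+d\theta^2+T
=\frac{d(d+\beta)\theta^2+T^2/\theta^2+(2d+\beta)T}{\beta}\ge\frac T{\bar h}.
\]

\medskip\noindent\textbf{The limit $q\to1$.}
Put $a=d+\beta+\sqrt{d(d+\beta)}\le4d$ and $\theta^2=\beta/(a(a-\beta))$. Let $Z$ equal $\theta$ with probability $a-\beta$, equal $-\theta(a-\beta)/\beta$ with probability $\beta$, and vanish otherwise. Then $Z$ is admissible, its nonzero values are at least $\theta$ in absolute value, and $(a-d-\beta)\theta^2=\bar h$.

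An event of probability $p$ meets $\{Z\ne0\}$ with probability at least $a-d-\beta$, and meets $\{Z=0\}$ with probability at least $p-a$. On $\{Z\ne0\}$ we use $(x+y)^2\ge(1-\sqrt a)x^2-y^2/\sqrt a$. This gives
\[
N_p(Z\cos\varphi+G\sin\varphi)^2\ge(1-\sqrt a)\,\bar h\cos^2\varphi+\big(N_{p-a}(G)^2-\sqrt a\big)\sin^2\varphi .
\]
As $q\to1$, the coefficient of $\sin^2\varphi$ tends to $1$, while $\bar h\le1/4$. Hence $h\ge(1-2\sqrt{1-q})\bar h$ for $q$ near $1$.

\medskip\noindent\textbf{The order of $h$.}
The lower bound follows from Theorem~\ref{thm:random}, since for $s>h$ Algorithm~\ref{alg} started at zero reaches relative error below $1/2$ in $O(1)$ products. For $p\ge1/20$, the upper bound follows from $\bar h\le\beta/(1-p)$.

Let $p<1/20$ and $r=4\sqrt\beta$. An admissible $Z$ has $\E|Z|=2\E Z_-\le2\sqrt\beta$, so $\PP(|Z|\le r)\ge1/2$. The standard normal density exceeds $1/20$ on $[-2,2]$, so $Z+rG$ has density at least $1/(40r)$ on $[-r,r]$. Thus $\PP(|Z+rG|\le20pr)\ge p$, and
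\[
H(Z)\le N_p(Z+rG)^2\le p(20pr)^2=6400\beta p^3 .\qedhere
\]
\end{proof}

\section{Trimmed vs Signed Updates}\label{sec:example}

QuantileABK discards uncorrupted rows with large residuals, whereas Algorithm~\ref{alg} keeps their signs. In the following example, such rows raise the quantile far enough to admit the corrupted rows, and then contribute nothing to the update.

\begin{proof}[Proof of Theorem~\ref{thm:fixed}]
Put $\theta^2=\frac14\sqrt{\beta/(1-q)}$ and $T=p\theta^2\le1/4$. Define $U,D>0$ by
\[
(1-q)U^2=\beta D^2=(1-T)/2 .
\]
Let $Z$ take the values $\theta,U,D$ with probabilities $p,1-q,\beta$. Then $\E Z^2=1$ and $U,D>\theta$.

Consider the random unit vector $\va=(Z/\sqrt n,\ \sqrt{1-Z^2/n}\,\vy)$, where $\vy$ is independent of $Z$ and uniform on the unit sphere of $\R^{n-1}$. It satisfies $\E\va\va^\top=\mI/n$. Uniformly over unit vectors $\vx$, the variable $\sqrt n\ip{\va}{\vx}$ can be coupled within $o(1)$ in $L^2$ to some $Z\cos\varphi+G\sin\varphi$. By Lemma~\ref{lem:smallball},
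\[
N_p(\sqrt n\ip{\va}{\vx})^2\ge\frac{p^3}{128}\sqrt{\frac\beta{1-q}}-o(1).
\]
Fix a large $n$. Approximate $\vy$ closely in $L^2$ by the uniform law on a finite multiset of unit vectors that is symmetric under negation. Since $\beta$ and $q$ are rational, $\va$ is then a uniformly random row of a matrix $\mA$ with $R(\mA)\ge s$.

Take $\xopt=\mathbf 0$. Put $b_i=D+r$ on the rows with $Z=D$, where $r=T/(\beta D)$, and put $b_i=0$ elsewhere. At $\vx=(\sqrt n,0,\dots,0)$, the residuals on the three kinds of rows are $\theta$, $U$ and $-r$. We have $r<U$, because $T<2\theta^2(1-T)=\beta DU$. So the $qm$ accepted rows are exactly those with $Z\in\{\theta,D\}$. The first coordinate of the update is proportional to $p\theta^2-\beta rD=0$, and the other coordinates vanish by symmetry.
\end{proof}

\begin{remark}
At this point $\mA_\tau^\top(\mA_\tau\vx-\vb_\tau)=\mathbf 0$, so the projective method QuantilePBK of \cite{CJNR} also stalls. For fixed $q$, small $\beta$ and large $n$, Algorithm~\ref{alg} converges on the same system from every starting point.
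\end{remark}

\section{Conclusion}\label{sec:conclusion}

For large systems with unit-norm rows and $R(\mA)\ge s$, a dimension-free rate is attainable through matrix--vector products when $s>h$, and is not attainable when $s<h$. For fixed $q$, the condition of \cite{CJNR} can thus be relaxed from order $\sqrt\beta$ to order $\beta$, and no further. The relaxation requires changing the update. Below $h$, no use of past residuals restores the acceleration in the worst case.

Several questions remain. We do not treat $s=h$, and we have a closed form for $h$ only in the limit $q\to1$. Between the range of Theorem~\ref{thm:random} and $h$, our bound for randomized solvers is only logarithmic. The obstruction is that the variance of a planted entry may depend on $b_i$, which a spectral method with a random start could exploit. It would be interesting to know whether this produces a second threshold, separating logarithmic from linear complexity.

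\end{document}
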